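# INTEGRATED SQUARE OF A DENSITY: STRONG GAUSSIAN APPROXIMATION AND NON-REGULAR INFERENCE AT ALL BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

Delatte (2025) proved that the kernel estimator of the integrated square of a bounded density on $\mathbb R$ is asymptotically normal along any deterministic bandwidth sequence $h_n\to0$ with $n^2h_n\to\infty$. We strengthen this to a strong invariance principle. For every density on $\mathbb R^d$, one Gaussian field approximates the estimator simultaneously over all bandwidths, all sample sizes, and all radial kernels of finite weighted variation. The constant in the error bound depends only on $d$. For non-uniform densities in $L^3$, the studentized estimator is then uniformly close to a Gaussian process on any range $a_n\le h\le b_n\to0$ with $n^2a_n^d\to\infty$. For non-negative kernels that are positive at the origin, $L^2$ suffices and this bandwidth condition is necessary for the standardized estimator. We deduce simultaneous confidence intervals and a lower confidence bound that is asymptotically valid over all densities and adapts to Sobolev smoothness at a $\log\log n$ cost.

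## 1 Introduction

### 1.1 Problem and results overview

Consider a random vector with Lebesgue density $f_0$ on $\mathbb R^d$, and put $\theta_0=\int f_0^2$. This functional determines the Rényi entropy of order two and is a standard test case for semi-parametric methods. Its difficulty depends on the smoothness $s$ of $f_0$: the parametric rate is available when $s>d/4$ and is lost when $s<d/4$. See Bickel and Ritov (1988) and Laurent (1996). For $d=1$, Giné and Nickl (2008) showed that a kernel U-statistic with a well-chosen bandwidth attains the optimal rate in both regimes.

Normal limits persist in the non-regular regime. Jammalamadaka and Janson (1986) proved this for the number of close pairs in a sample. Källberg and Seleznjev (2012) derived confidence intervals for $\theta_0$ from that result, for $f_0\in L^3(\mathbb R^d)$ of any positive smoothness. Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) treated projection estimators. Delatte (2025) treated general kernels for bounded densities on $\mathbb R$ under the condition $n^2h_n\to\infty$, and constructed consistent variance estimators. Each of these theorems concerns one bandwidth sequence fixed in advance. A good bandwidth depends on the unknown smoothness, however, so one would like to inspect many.

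Our first contribution is a Gaussian approximation of the whole family of estimators, indexed by bandwidth, kernel and sample size (Theorem 2.3). It is non-asymptotic and makes no assumption on the density. The kernels must be radial and of finite weighted variation. Under Assumption D below, which excludes uniform densities and asks for $f_0\in L^2$ or $L^3$ according to the kernel, we obtain uniform normality over $a_n\le h\le b_n\to0$ as soon as $n^2a_n^d\to\infty$. Passing from one bandwidth to all of them therefore costs nothing in the bandwidth condition. If $n^2a_n^d$ exceeds a power of $\log n$, the approximation holds almost surely.

Our second contribution concerns inference. We prove a matching uniform bound for a variance estimator. For non-uniform $f_0\in L^3$ and polynomially wide bandwidth ranges, we find the exact size of the largest studentized error. For the ball kernel we also find its limit law, which gives confidence intervals valid at all under-smoothed bandwidths at once. Finally, we construct a lower confidence bound for $\theta_0$ whose coverage over all large sample sizes tends to one uniformly over all densities. Its error is almost surely $O((n^{-2}\log\log n)^{2s/(4s+d)})$ when $f_0$ has Sobolev smoothness $s<d/4$, without knowledge of $s$.

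The closest simultaneous result we know is that of Imai and Koike (2025). They approximate the probabilities of rectangles for $p$ U-statistics with $n$-dependent kernels, and apply this to adaptive testing. Their application to the Giné–Nickl estimator assumes bounded Sobolev densities and $n^2h_n/\log^8(np)\to\infty$. Functional limit theorems for pair counts are given by Döbler, Kasprzak, and Peccati (2022) in the sample size, and by Owada (2015) and Bourguin, Campese, and Dang (2021) for Poisson samples. These work within one scaling regime at a time. Krebs (2020) and Li, Cai, and Hu (2026) give strong approximations for geometric functionals and for vectors of U-statistics. Our theorem couples entire paths across all regimes, with an error that adjusts to the variance at each bandwidth.

Weighting the error in this way follows the approximations of Csörgő, Csörgő, Horváth, and Mason (1986) for the empirical process. The proof borrows Gaussian smoothing from Yurinskii (1977), interpolation with a Stein identity as in Röllin (2013), and classical dyadic chaining. The ingredient specific to our problem is a set of moment bounds in which the interaction of two bandwidths is controlled by the larger of their two variance scales.

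The remainder of the Introduction fixes the hypotheses and reduces the estimator to pair counts. Section 2 contains the Gaussian approximation and Section 3 the inferential results. Longer proofs are in the Supplementary Material.

### 1.2 Estimator and hypotheses

Let $X,X',X_1,X_2,\dots$ be i.i.d. with density $f_0$ on $\mathbb R^d$. Write $m_n=\binom n2$ and $K_h=h^{-d}K(\cdot/h)$. For $n\ge3$ and $h>0$, define

$$U_n(K,h)=\frac1{m_n}\sum_{1\le i<j\le n}K_h(X_i-X_j),\qquad \theta(K,h)=\mathbb E\,U_n(K,h),\qquad V_n(K,h)=\operatorname{Var}U_n(K,h).$$

We drop $K$ from the notation when it is fixed.

Call $K$ *admissible* if $K(x)=\mu(\{r:r\ge|x|\})$ for a signed measure $\mu$ on $(0,\infty)$ with

$$\|K\|_*:=\int(1\vee r)^{2d}\,|\mu|(dr)<\infty .$$

Admissible kernels are bounded and integrable. They include the radial Schwartz functions and the compactly supported radial kernels with a left-continuous profile of bounded variation. The *ball kernel* is $\beta_d^{-1}\mathbf 1\{|x|\le1\}$, where $\beta_d$ is the volume of the unit ball.

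The main theorem needs only admissibility. The next two assumptions are used when we divide by the exact standard deviation.

**Assumption K.** *The kernel $K$ is admissible and $\int K=1$.*

**Assumption D.** *The density $f_0$ belongs to $L^2$ and is not the uniform density on a set. Moreover, either $f_0\in L^3$, or $K\ge0$ and $K(0)>0$.*

*Remark* 1.1. Neither boundedness nor smoothness of $f_0$ is assumed. The Sobolev space $H_2^s$ of order $s$ enters only through the bias. We ask more of the kernel than Delatte (2025) does because we take suprema over $h$. Remark 2.1 removes this requirement for a single bandwidth sequence.

### 1.3 A preliminary decomposition into pair counts

For $r\in[0,\infty]$, put

$$p_r(x)=P(|X-x|\le r),\qquad F(r)=\mathbb E\,p_r,\qquad v_n(r)=n^2F(r)+n^3\,\mathbb E\,p_r^2 .$$

Here and below, moments of a function such as $p_r$ are those of $p_r(X)$. The functions $F$ and $v_n$ are continuous and non-decreasing, and vanish only at $0$. Let

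$$N_n(r)=\sum_{i<j\le n}\mathbf 1\{|X_i-X_j|\le r\},\qquad S_n(r)=N_n(r)-m_nF(r).$$

**Lemma 1.1.** *For admissible $K$,*

$$U_n(K,h)-\theta(K,h)=\frac1{m_nh^d}\int S_n(hr)\,\mu(dr).\tag{1.1}$$

*For $2\le n\le n'$,*

$$\operatorname{cov}(S_n(r),S_{n'}(r'))=m_n\big[F(r\wedge r')-F(r)F(r')+2(n'-2)\operatorname{cov}(p_r,p_{r'})\big].\tag{1.2}$$

*For $r'\le r$,*

$$\operatorname{Var}(S_n(r)-S_n(r'))\le n^2(F(r)-F(r'))+n^3\,\mathbb E(p_r-p_{r'})^2\le v_n(r)-v_n(r').\tag{1.3}$$

*Proof.* Fubini's theorem gives (1.1). A pair of indices shares exactly one element with $2(n'-2)$ pairs in $\{1,\dots,n'\}$, and disjoint pairs give independent terms. This proves (1.2), and the same count gives the first bound in (1.3). The second follows from $0\le p_{r'}\le p_r$. □

## 2 Gaussian approximation across regimes

### 2.1 A coupling for arbitrary densities

In this subsection $f_0$ is any density, and constants $C$ depend only on $d$. We begin with two lemmas, proved in Section A.1. The first is the only place where the geometry of $\mathbb R^d$ enters the coupling. It shows that the expected number of neighbors of any point is at most of order $v_n^{1/3}$, which is small compared with the fluctuation scale $v_n^{1/2}$.

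**Lemma 2.1.** *For $r>0$ and $\lambda\ge1$:*

1. *$\mathbb E\,p_{\lambda r}^q\le C\lambda^{qd}\,\mathbb E\,p_r^q$ for $q=1,2$, and hence $v_n(\lambda r)\le C\lambda^{2d}v_n(r)$;*
2. *$n\|p_r\|_\infty\le Cv_n(r)^{1/3}$.*

For the second lemma, let $k$ be a symmetric measurable function with values in $[0,1]$. Let $\mathcal E$ be a set of unordered pairs from $\{1,\dots,n\}$. Put

$$p(x)=\mathbb E\,k(x,X),\qquad t=\mathbb E\,p,\qquad w=|\mathcal E|\,(t+n\mathbb E\,p^2),\qquad\lambda=n\|p\|_\infty .$$

Let $e_{ij}=k(X_i,X_j)+p(X_i)+p(X_j)+t$ if $\{i,j\}\in\mathcal E$, and $e_{ij}=0$ otherwise. Define

$$S=\sum_{\{i,j\}\in\mathcal E}(k(X_i,X_j)-t),\qquad R_i=\sum_je_{ij},\qquad\Lambda=\max_iR_i,\qquad Y=\sum_iR_i^2 .$$

Primes denote the same objects for a second choice of $(k,\mathcal E,n)$.

**Lemma 2.2.**

1. *If $a_{ij}$ and $b_{ij}$ are functions of $(X_i,X_j)$ with $|a_{ij}|\le e_{ij}$ and $|b_{ij}|\le e'_{ij}$, then*
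$$\operatorname{Var}\Big(\sum_i\Big(\sum_ja_{ij}\Big)\Big(\sum_jb_{ij}\Big)\Big)\le9\,\mathbb E[\Lambda'^2Y].$$
2. $\|\Lambda\|_4\le C(\lambda+w^{1/4})$.
3. $\mathbb E\,Y^2+\mathbb E\,S^4\le Cw(1+w+\lambda^2)$.

Fix a reference sample size $n_0\ge3$ and put

$$\rho_n(h)=\frac{\sqrt{1+v_n(h)}}{m_nh^d},\qquad\omega_n=1+|\log(n/n_0)|,\qquad\delta_n(h)=\frac{\omega_n}{(1+v_n(h))^{1/100}} .$$

Lemmas 1.1 and 2.1 give $V_n(K,h)\le C\|K\|_*^2\rho_n(h)^2$. Thus $\rho_n$ measures the fluctuations of the estimator, and $\delta_n$ is the relative error in our main result. The proof is in Section A.2.

**Theorem 2.3.** *Let $f_0$ be any probability density on $\mathbb R^d$, and let $n_0\ge3$. One can construct on one probability space*

- *the i.i.d. sequence $X_1,X_2,\dots$,*
- *a centered Gaussian field $G_n(K,h)$ with the same covariance as $U_n(K,h)$, jointly in $(n,K,h)$, and*
- *a random variable $\xi\geq 0$ with $\mathbb E\,\xi\le C$, where $C$ depends only on $d$,*

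*such that almost surely, for all $n\ge3$, all $h>0$, and all admissible $K$,*

$$|U_n(K,h)-\theta(K,h)-G_n(K,h)|\le\xi\,\|K\|_*\,\delta_n(h)\,\rho_n(h).$$

Taking $n_0=n$ gives a bound with no logarithmic factor at that sample size. Taking $n_0=3$ gives $\omega_n\le\log n$ along the whole sequence. We have not tried to optimize the exponent $1/100$.

### 2.2 Uniform normality over a range of bandwidths

Define

$$T_n(h)=\frac{U_n(h)-\theta(h)}{\sqrt{V_n(h)}},\qquad Z_n(h)=\frac{G_n(h)}{\sqrt{V_n(h)}} .$$

Each $Z_n(h)$ is standard normal. The next two statements are proved in Section A.3.

**Lemma 2.4.** *Under Assumptions K and D, there are $c,h_0>0$ such that $v_n(h)\ge cn^2h^d$ and $V_n(h)\ge c\rho_n(h)^2$ whenever $h\le h_0$ and $n^2h^d\ge1$.*

**Corollary 2.5.** *Suppose that Assumptions K and D hold and $0<a_n\le b_n\to0$.*

1. *If $n^2a_n^d\to\infty$, the couplings with $n_0=n$ satisfy*
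$$\mathbb E\sup_{a_n\le h\le b_n}|T_n(h)-Z_n(h)|=O\big((n^2a_n^d)^{-1/100}\big).$$
2. *If $n^2a_n^d/(\log n)^{100}\to\infty$, this supremum tends to zero almost surely under the single coupling with $n_0=3$.*
3. *If $K\ge0$ and $n^2a_n^d\not\to\infty$, no couplings make this supremum tend to zero in probability.*

*Remark* 2.1. Theorem 2.3 contains the weak limits of the estimator in Corollaries 2.3 and 2.4 of Delatte (2025), given the variance and bias calculations there. Let $d=1$, let $f_0$ be bounded, and let $h_n\to0$ with $n^2h_n\to\infty$. Then $\rho_n^2\asymp n^{-1}+(n^2h_n)^{-1}$, which is the scale used in those corollaries, and our error is $o_P(\rho_n)$. Any bounded, symmetric, integrable $K$ can be approximated in $L^1\cap L^2$ by admissible step kernels $K'$. Since

$$V_n(K-K',h_n)\le C_{f_0}\big(\|K-K'\|_1^2+\|K-K'\|_2^2\big)\rho_n^2,$$

the limits extend to $K$. We do not recover his separate limit for the quadratic Hoeffding term when that term is negligible.

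*Remark* 2.2. Theorem 2.3 covers uniform densities. For them, Corollary 2.5 remains true if $nb_n^d=O(1)$, which includes the non-regular regime. At larger bandwidths $V_n$ can be of smaller order than $\rho_n^2$, and we make no claim about $T_n$.

## 3 Semi-parametric inference with data-driven bandwidths

### 3.1 A uniformly consistent variance estimator

With $k_{ij}=K_h(X_i-X_j)$, put

$$\widehat V_n(K,h)=\frac1{m_n^2}\Big[\sum_{i\le n}\Big(\sum_{j\le n,\,j\ne i}k_{ij}\Big)^2-\sum_{i<j\le n}k_{ij}^2\Big]-\frac{2n-3}{m_n}\,U_n(K,h)^2 .$$

Up to factors $1+O(1/n)$ in its terms, this is the leave-one-out estimator of Delatte (2025), which builds on Cattaneo, Crump, and Jansson (2014). We also use

$$D_{n,i}(r)=\sum_{j\le n,\,j\ne i}\mathbf 1\{|X_i-X_j|\le r\},\qquad H_n(r,r')=\sum_{i\le n}D_{n,i}(r)D_{n,i}(r').$$

The following lemma is proved in Section A.4.

**Lemma 3.1.** *For any density, the variable $\xi$ in Theorem 2.3 can be chosen so that also, for all $n\ge3$, $h>0$, and admissible $K$,*

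$$\begin{aligned}
|U_n(K,h)-\theta(K,h)|&\le\xi\|K\|_*\,\omega_n(1+v_n(h))^{1/100}\rho_n(h),\\
|\widehat V_n(K,h)-V_n(K,h)|&\le\xi\|K\|_*^2\,\omega_n^2(1+v_n(h))^{-1/25}\rho_n(h)^2,\\
|H_n(h,h)-\mathbb EH_n(h,h)|&\le\xi\,\omega_n^2(1+v_n(h))^{24/25}.
\end{aligned}$$

Let $\widehat T_n(h)=(U_n(h)-\theta(h))/\widehat V_n(h)^{1/2}$, with value $0$ if $\widehat V_n(h)\le0$.

**Proposition 3.2.** *Under the conditions of Corollary 2.5(1), and with $n_0=n$,*

$$\sup_{a_n\le h\le b_n}(n^2h^d)^{1/100}\,|\widehat T_n(h)-Z_n(h)|=O_P(1).$$

*Corollary 2.5(2) holds with $\widehat T_n$ in place of $T_n$.*

*Proof.* By Lemmas 2.4 and 3.1,

$$|\widehat V_n/V_n-1|\le C\xi\omega_n^2(1+v_n)^{-1/25}\le C\xi\delta_n^4,\qquad|T_n|\le C\xi\omega_n(1+v_n)^{1/100}.$$

Wherever $C\xi\delta_n^4\le1/2$, Theorem 2.3 therefore gives $|\widehat T_n-Z_n|\le C(\xi\delta_n+\xi^2\delta_n^3)$. Finally, $\delta_n(h)\le C\omega_n(n^2h^d)^{-1/100}$, which tends to zero uniformly in both cases. □

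### 3.2 Simultaneous confidence intervals

We now determine how much a critical value must grow when all bandwidths are inspected. Armstrong and Kolesár (2018) studied this question for asymptotically linear kernel estimators. Put

$$M_n=\sup_{a_n\le h\le b_n}|\widehat T_n(h)|,\qquad\ell_n=\log\frac{b_n^d\wedge n^{-1}}{a_n^d},$$

$$A(\ell)=\sqrt{2\log\ell},\qquad B(\ell)=2\log\ell+\tfrac12\log\log\ell-\tfrac12\log(4\pi).$$

**Proposition 3.3.** *Suppose that Assumption K holds and that $f_0\in L^3$ is not uniform on a set. Let $b_n\to0$, $n^2a_n^d\to\infty$, and $\liminf\ell_n/\log n>0$.*

1. *$M_n/\sqrt{\log\log n}\to\sqrt2$ in probability.*
2. *If $n^2a_n^d/(\log n)^{100}\to\infty$, then $\limsup M_n/\sqrt{\log\log n}=2$ almost surely.*
3. *For the ball kernel and every $x\in\mathbb R$,*
$$P\big(A(\ell_n)M_n-B(\ell_n)\le x\big)\to\exp(-2e^{-x}).$$

The proof is in Section A.5. The definition of $\ell_n$ shows that only the non-regular bandwidths, those with $nh^d\le1$, contribute to the limit.

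**Corollary 3.4.** *In the setting of Proposition 3.3(3), suppose also that $f_0\in H_2^s$ with $0<s\le1$ and that $nb_n^{2s+d/2}\sqrt{\log\log n}\to0$. For $\alpha\in(0,1)$, define $x_\alpha$ by $\exp(-2e^{-x_\alpha})=1-\alpha$. Then*

$$P\Big(|U_n(h)-\theta_0|\le\frac{B(\ell_n)+x_\alpha}{A(\ell_n)}\,\widehat V_n(h)_+^{1/2}\ \text{ for all }h\in[a_n,b_n]\Big)\to1-\alpha .$$

*Proof.* The Fourier transform of the ball kernel satisfies $|1-\mathcal FK(z)|\le C(1\wedge|z|^2)$. Plancherel's theorem then gives $|\theta(h)-\theta_0|\le Ch^{2s}$. The studentized bias is thus uniformly $O_P(nb_n^{2s+d/2})=o_P(1/A(\ell_n))$, and Proposition 3.3(3) applies. □

In particular, the interval has asymptotic coverage at least $1-\alpha$ at any bandwidth in $[a_n,b_n]$ selected from the data.

### 3.3 An adaptive lower confidence bound

Choosing $b_n$ in Corollary 3.4 requires a lower bound on $s$. For one-sided inference no such information is needed, because the sign of the bias can be fixed. This idea goes back to Donoho (1988).

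Fix a radial Schwartz kernel whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball. Define

$$\widehat\tau_n(h)^2=\widehat V_n(h)_++\frac{H_n(h,h)+(\log n)^{200}}{m_n^2h^{2d}},\qquad\underline\theta_n=\sup_{h>0}\Big\{U_n(h)-3\sqrt{\log\log n}\;\widehat\tau_n(h)\Big\}.$$

**Proposition 3.5.**

1. *With the infimum taken over all densities on $\mathbb R^d$,*
$$\lim_{n_1\to\infty}\ \inf_{f_0}\ P\big(\underline\theta_n\le\theta_0\text{ for all }n\ge n_1\big)=1 .$$
2. *If $f_0\in H_2^s$ for some $s>0$, then almost surely*
$$|\underline\theta_n-\theta_0|=\begin{cases}O\big((n^{-2}\log\log n)^{2s/(4s+d)}\big),&s<d/4,\\[2pt] O\big((n^{-1}\log\log n)^{1/2}\big),&s\ge d/4.\end{cases}$$

The proof is in Section A.6.

*Remark* 3.1. For bounded densities on $\mathbb R$ with $s<1/4$, the adaptive estimator of Giné and Nickl (2008) has error $O_P((n^{-2}\log n)^{2s/(4s+1)})$. Part 2 replaces $\log n$ by $\log\log n$ and holds almost surely, without boundedness. Their estimator is efficient for $s>1/4$, which we do not claim for ours. There is no conflict with the lower bound of Efromovich and Low (1996), which concerns mean squared error. The $\log\log n$ factor is the one familiar from adaptive testing; see Spokoiny (1996) and Ingster (2000). The term $(\log n)^{200}$ is chosen for the proof and is not tuned for finite samples.

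## References

Adler, R. J., and J. E. Taylor (2007): *Random Fields and Geometry*. Springer.

Armstrong, T. B., and M. Kolesár (2018): "A Simple Adjustment for Bandwidth Snooping," *Review of Economic Studies*, 85, 732–765.

Bickel, P. J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*. Oxford University Press.

Bourguin, S., S. Campese, and T. Dang (2021): "Functional Gaussian Approximations on Hilbert-Poisson Spaces," arXiv:2110.04877.

Cattaneo, M. D., R. K. Crump, and M. Jansson (2014): "Small Bandwidth Asymptotics for Density-Weighted Average Derivatives," *Econometric Theory*, 30, 176–200.

Csörgő, M., S. Csörgő, L. Horváth, and D. M. Mason (1986): "Weighted Empirical and Quantile Processes," *Annals of Probability*, 14, 31–85.

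Darling, D. A., and P. Erdős (1956): "A Limit Theorem for the Maximum of Normalized Sums of Independent Random Variables," *Duke Mathematical Journal*, 23, 143–155.

Delatte, P. (2025): "Integrated Square of a Density: Asymptotic Normality and Non-Regular Semi-Parametric Inference," manuscript, version of 6 October.

Döbler, C., M. Kasprzak, and G. Peccati (2022): "Functional Convergence of Sequential U-Processes with Size-Dependent Kernels," *Annals of Applied Probability*, 32, 551–601.

Donoho, D. L. (1988): "One-Sided Inference about Functionals of a Density," *Annals of Statistics*, 16, 1390–1420.

Efromovich, S., and M. Low (1996): "On Optimal Adaptive Estimation of a Quadratic Functional," *Annals of Statistics*, 24, 1106–1125.

Giné, E., and R. Nickl (2008): "A Simple Adaptive Estimator of the Integrated Square of a Density," *Bernoulli*, 14, 47–61.

Imai, S., and Y. Koike (2025): "Gaussian Approximation for High-Dimensional U-Statistics with Size-Dependent Kernels," arXiv:2504.10866.

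Ingster, Yu. I. (2000): "Adaptive Chi-Square Tests," *Journal of Mathematical Sciences*, 99, 1110–1119.

Jammalamadaka, S. R., and S. Janson (1986): "Limit Theorems for a Triangular Scheme of U-Statistics with Applications to Inter-Point Distances," *Annals of Probability*, 14, 1347–1358.

Källberg, D., and O. Seleznjev (2012): "Estimation of Entropy-Type Integral Functionals," arXiv:1209.2544.

Krebs, J. (2020): "On the Law of the Iterated Logarithm and Strong Invariance Principles in Stochastic Geometry," arXiv:2002.09764.

Laurent, B. (1996): "Efficient Estimation of Integral Functionals of a Density," *Annals of Statistics*, 24, 659–681.

Li, W., L. Cai, and Q. Hu (2026): "Strong Gaussian Approximation for U-Statistics in High Dimensions and Beyond," arXiv:2603.10595.

Owada, T. (2015): "Functional Central Limit Theorem for Subgraph Counting Processes," arXiv:1506.00152.

Robins, J. M., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2016): "Asymptotic Normality of Quadratic Estimators," *Stochastic Processes and their Applications*, 126, 3733–3759.

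Röllin, A. (2013): "Stein's Method in High Dimensions with Applications," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 529–549.

Spokoiny, V. G. (1996): "Adaptive Hypothesis Testing Using Wavelets," *Annals of Statistics*, 24, 2477–2498.

Villani, C. (2009): *Optimal Transport: Old and New*. Springer.

Yurinskii, V. V. (1977): "On the Error of the Gaussian Approximation for Convolutions," *Theory of Probability and its Applications*, 22, 236–247.

# Supplementary Material

Section A proves the results of the main text. Section B contains two maximal inequalities, which rely only on Lemmas 1.1, 2.1 and 2.2. Both sections use the following notation.

*The Gaussian field.* Let $\Gamma_n(r)$ be centered Gaussian with covariance (1.2), and set $S_0=S_1=\Gamma_0=\Gamma_1=0$. By (1.3) and Kolmogorov's criterion, we may take each $\Gamma_n(r)$ to be a continuous function of $v_n(r)$, or equivalently of $F(r)$. Put

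$$G_n(K,h)=\frac1{m_nh^d}\int\Gamma_n(hr)\,\mu(dr).$$

By (1.1), this field has the covariance of $U_n(K,h)$.

*Boxes and grids.* For integers $l\ge2$ and $0\le j\le3l+1$, write $u=2^j$ and

$$r(y)=\sup\{r\ge0:v_{2^l}(r)\le yu\}\in[0,\infty],\qquad0\le y\le1 .$$

Then $r(0)=0$ and $v_{2^l}(r(y))=yu\wedge v_{2^l}(\infty)$. The *box* $(l,j)$ is $\{0,\dots,2^l\}\times[0,r(1)]$. For an integer $q\le l\wedge j$, its *$q$-grid* consists of the points $(2^lx,r(y))$ with $x,y\in2^{-q}\mathbb Z\cap[0,1]$. This grid divides the box into $4^q$ closed *cells*.

Attach each $(n,r)$ with $n\ge3$ to the box for which $2^{l-1}<n\le2^l$ and $j\geq 0$ is the least integer with $v_{2^l}(r)\le2^j$. With $\varpi_l=\omega_{2^l}$, we then have

$$u/16\le1+v_n(r)\le2u,\qquad\omega_n\asymp\varpi_l,\qquad\sum_l\varpi_l^{-3/2}\le C,\tag{S}$$

with absolute constants.

## A Proofs

### A.1 Proof of the moment bounds

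*Proof of Lemma 2.1.* The case $r=\infty$ is trivial. Otherwise, partition $\mathbb R^d$ into lattice cubes $Q$ of diameter $r$, with probabilities $\pi_Q$. There is a set $\mathcal Z$ of at most $C\lambda^d$ lattice vectors such that, for every $Q$ and $x\in Q$,

$$\pi_Q\le p_r(x),\qquad p_{\lambda r}(x)\le\sum_{z\in\mathcal Z}\pi_{Q+z}.$$

Hölder's inequality gives

$$\mathbb E\,p_{\lambda r}^q\le|\mathcal Z|^q\sum_Q\pi_Q^{q+1}\le|\mathcal Z|^q\,\mathbb E\,p_r^q .$$

With $\lambda=1$, we also get $\|p_r\|_\infty\le C\max_Q\pi_Q\le C(\mathbb E\,p_r^2)^{1/3}$. □

*Proof of Lemma 2.2.* 1. Write $a_i=\sum_ja_{ij}$, $b_i=\sum_jb_{ij}$, and $\tau=\sum_ia_ib_i$. Let $\tau^{(j)}$ be obtained by deleting all terms that involve the index $j$. Then

$$\tau-\tau^{(j)}=a_jb_j+\sum_{i\ne j}\big[a_{ij}b_i+(a_i-a_{ij})b_{ij}\big],$$

so $|\tau-\tau^{(j)}|\le2\Lambda'R_j+\sum_iR_ie'_{ij}$. By the Cauchy–Schwarz inequality and the symmetry of $e'$,

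$$\sum_j\Big(\sum_iR_ie'_{ij}\Big)^2\le\sum_jR_j'\sum_iR_i^2e'_{ij}\le\Lambda'^2Y .$$

Thus $\sum_j(\tau-\tau^{(j)})^2\le9\Lambda'^2Y$. Since $\tau^{(j)}$ does not depend on $X_j$, the Efron–Stein inequality gives $\operatorname{Var}\tau\le\sum_j\mathbb E(\tau-\tau^{(j)})^2$; see Boucheron, Lugosi, and Massart (2013, Theorem 3.1).

2. Let $g_i\le n$ be the number of pairs in $\mathcal E$ containing $i$. Then

$$\bar R_i:=\mathbb E[R_i\mid X_i]=2g_i(p(X_i)+t)\le4\lambda .$$

Since $\sum_ig_i=2|\mathcal E|$ and $t^2\le\mathbb E\,p^2$, we have $\sum_i\mathbb E(\bar R_i+\bar R_i^2)\le Cw$.

Given $X_i$, the variable $R_i$ is a sum of independent terms in $[0,4]$. Its conditional variance is at most $4\bar R_i$, and its conditional fourth central moment is at most $C(\bar R_i+\bar R_i^2)$. With $\Lambda_0=\max_i|R_i-\bar R_i|$, it follows that

$$\mathbb E\,Y\le Cw,\qquad\mathbb E\,\Lambda_0^4\le Cw,\qquad\Lambda\le4\lambda+\Lambda_0 .$$

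3. Apply part 1 with $a_{ij}=b_{ij}=e_{ij}$. This gives

$$\mathbb E\,Y^2\le(\mathbb E\,Y)^2+9\,\mathbb E[\Lambda^2Y]\le C\big(w^2+\lambda^2w+w^{1/2}\|Y\|_2\big),$$

which implies the bound on $\mathbb E\,Y^2$.

To treat $S$, define

$$A_i=\frac12\sum_{j:\{i,j\}\in\mathcal E}\big[k(X_i,X_j)+p(X_i)-p(X_j)-t\big],\qquad D_i=\sum_{j:\{i,j\}\in\mathcal E}k(X_i,X_j).$$

Direct calculation shows that

$$\begin{gathered}S=\sum_iA_i,\qquad\mathbb E[A_i\mid X_j,\ j\ne i]=0,\qquad|A_i|,|D_i|\le R_i,\\ S-D_i\text{ does not depend on }X_i .\end{gathered}\tag{A.1}$$

Therefore

$$\mathbb E\,S^4=\sum_i\mathbb E\big[A_i\big(S^3-(S-D_i)^3\big)\big]\le C\,\mathbb E[S^2Y+Y^2].$$

The Cauchy–Schwarz inequality now yields $\mathbb E\,S^4\le C\,\mathbb E\,Y^2$. □

### A.2 Proof of the coupling

*Proof of Theorem 2.3.* We construct a coupling such that

$$\mathbb E\sup_{n\ge3,\,r\ge0}\frac{|S_n(r)-\Gamma_n(r)|}{\omega_n(1+v_n(r))^{49/100}}\le C .\tag{A.2}$$

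The theorem then follows from (1.1), because $1+v_n(hr)\le C(1\vee r)^{2d}(1+v_n(h))$ by Lemma 2.1.

*Step 1: discretization.* In each box take $q=\lfloor j/24\rfloor$ and keep the lower-left corners of the cells. There are at most $u^{1/12}$ of them. Index the corners of all boxes by $\alpha$, allowing repetitions. For a corner $(n_\alpha,r_\alpha)$ of box $(l,j)$, put

$$\sigma_\alpha=\varpi_l^{3/4}u^{1/2-1/96},\qquad\mathbf S_\alpha=\frac{S_{n_\alpha}(r_\alpha)}{\sigma_\alpha},\qquad\mathbf G_\alpha=\frac{\Gamma_{n_\alpha}(r_\alpha)}{\sigma_\alpha}.$$

For now, keep only the finitely many boxes with $l\le L$. No constant below depends on $L$. Define the norm

$$\|z\|_\circ=\max_\alpha\varpi_l^{-1/4}u^{-1/2400}|z_\alpha| ,$$

which is at most the Euclidean norm $|z|$. Since $1/96-1/2400=1/100$,

$$\|\mathbf S-\mathbf G\|_\circ=\max_\alpha\frac{|S_{n_\alpha}(r_\alpha)-\Gamma_{n_\alpha}(r_\alpha)|}{\varpi_l\,u^{49/100}} .$$

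By Kantorovich–Rubinstein duality (Villani, 2009, Chapter 5), the minimum of $\mathbb E\|\mathbf S-\mathbf G\|_\circ$ over couplings equals the supremum of $\mathbb E\phi(\mathbf S)-\mathbb E\phi(\mathbf G)$ over functions $\phi$ that are $1$-Lipschitz for $\|\cdot\|_\circ$. Fix such a function.

*Step 2: smoothing.* Let $\mathbf Z$ be a standard Gaussian vector and put $\psi(z)=\mathbb E\phi(z+\mathbf Z)$. We have

$$\mathbb E\|\mathbf Z\|_\circ^{400}\le C\sum_{l,j}\varpi_l^{-100}u^{1/12-1/6}\le C,$$

so $\sup|\psi-\phi|\le C$. Gaussian integration by parts gives

$$\begin{aligned}\nabla^2\psi(z)&=\mathbb E\big[\nabla\phi(z+\mathbf Z)\,\mathbf Z^{\top}\big],\\ \nabla^3\psi(z)[a,b,b]&=\mathbb E\big[(a\cdot\nabla\phi(z+\mathbf Z))\big((b\cdot\mathbf Z)^2-|b|^2\big)\big].\end{aligned}$$

Since $|\nabla\phi|\le1$ almost everywhere, the Bessel and Cauchy–Schwarz inequalities yield

$$\|\nabla^2\psi\|_{HS}\le1,\qquad|\nabla^3\psi[a,b,b]|\le\sqrt2\,|a||b|^2 ,\tag{A.3}$$

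where $HS$ denotes the Hilbert–Schmidt norm.

*Step 3: interpolation.* Apply (A.1) to each coordinate, with $k(x,y)=\mathbf 1\{|x-y|\le r_\alpha\}$ and $\mathcal E$ the set of all pairs in $\{1,\dots,n_\alpha\}$. After division by $\sigma_\alpha$, this produces vectors $\mathbf A_i,\mathbf D_i,\mathbf R_i$, whose coordinate $\alpha$ vanishes when $i>n_\alpha$. Put $\boldsymbol\tau=\sum_i\mathbf A_i\mathbf D_i^{\top}$. By (A.1), $\mathbb E\boldsymbol\tau=\Sigma$, the common covariance matrix of $\mathbf S$ and $\mathbf G$.

Take $\mathbf G$ independent of the sample and set $\mathbf S(t)=\sqrt t\,\mathbf S+\sqrt{1-t}\,\mathbf G$. Then

$$\frac d{dt}\mathbb E\psi(\mathbf S(t))=\frac1{2\sqrt t}\mathbb E[\mathbf S\cdot\nabla\psi(\mathbf S(t))]-\frac12\mathbb E\langle\Sigma,\nabla^2\psi(\mathbf S(t))\rangle .$$

By (A.1) again,

$$\mathbb E[\mathbf S\cdot\nabla\psi(\mathbf S(t))]=\sum_i\mathbb E\Big[\mathbf A_i\cdot\big(\nabla\psi(\mathbf S(t))-\nabla\psi(\mathbf S(t)-\sqrt t\,\mathbf D_i)\big)\Big].$$

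By Taylor's formula and (A.3), this differs from $\sqrt t\,\mathbb E\langle\boldsymbol\tau,\nabla^2\psi(\mathbf S(t))\rangle$ by at most $t\sum_i\mathbb E|\mathbf R_i|^3$. Integrating over $t$ gives

$$|\mathbb E\psi(\mathbf S)-\mathbb E\psi(\mathbf G)|\le\Big(\sum_{\alpha,\alpha'}\operatorname{Var}\boldsymbol\tau_{\alpha\alpha'}\Big)^{1/2}+\sum_i\mathbb E|\mathbf R_i|^3 .\tag{A.4}$$

*Step 4: summation over boxes.* A corner of box $(l,j)$ has $w\le u$ and, by Lemma 2.1, $\lambda\le Cu^{1/3}$. Lemma 2.2 gives

$$\|\Lambda\|_4\le Cu^{1/3},\qquad\|Y\|_2\le Cu,\qquad\sum_i\mathbb E\,R_i^3\le\mathbb E[\Lambda Y]\le Cu^{4/3}.\tag{A.5}$$

The two arrays in Lemma 2.2(1) can be interchanged. So for corners with $u\le u'$, both $\operatorname{Var}\boldsymbol\tau_{\alpha\alpha'}$ and $\operatorname{Var}\boldsymbol\tau_{\alpha'\alpha}$ are at most $Cu\,u'^{2/3}/(\sigma_\alpha\sigma_{\alpha'})^2$. Counting corners, we obtain

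$$\sum_{\alpha,\alpha'}\operatorname{Var}\boldsymbol\tau_{\alpha\alpha'}\le C\sum_{l,l'}(\varpi_l\varpi_{l'})^{-3/2}\sum_{j\le j'}2^{5j/48}\,2^{-11j'/48}\le C .$$

Minkowski's inequality in $L^{3/2}$ gives

$$\Big(\sum_i\mathbb E|\mathbf R_i|^3\Big)^{2/3}\le\sum_\alpha\Big(\sum_i\mathbb E\,\mathbf R_{i\alpha}^3\Big)^{2/3}\le C\sum_{l,j}\varpi_l^{-3/2}\,u^{1/12+8/9-47/48}\le C,$$

since the last exponent equals $-1/144$. Thus (A.4) is bounded, and there is a coupling with $\mathbb E\|\mathbf S-\mathbf G\|_\circ\le C$.

*Step 5: extension to the whole field.* Using regular conditional distributions, extend this coupling to one of the sequence $(X_i)$ and the field $\Gamma\in C[0,\infty]^{\mathbb N}$. The resulting joint laws of all the corner values have fixed marginals, so they are tight as $L\to\infty$. By lower semicontinuity and monotone convergence, any weak limit satisfies $\mathbb E\|\mathbf S-\mathbf G\|_\circ\le C$, with the supremum now over all corners. Extend this limit to $(X_i)$ and $\Gamma$ in the same way.

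By Lemma B.1, the largest error made in box $(l,j)$ by moving to the corner of a cell has $L^4$ norm at most $Cu^{1/2-1/96}$, for both $S$ and $\Gamma$. After division by $\varpi_lu^{49/100}$, the fourth moments of these errors sum to at most

$$C\sum_{l,j}\varpi_l^{-4}u^{-1/600}\le C .$$

Together with (S), this proves (A.2). □

### A.3 Proof of uniform normality

*Proof of Lemma 2.4.* Write $k_h=K_h(X-X')$ and $f_h=K_h*f_0$. As in (1.2), for $n\le n'$,

$$\operatorname{cov}(U_n(h),U_{n'}(h'))=m_{n'}^{-1}\big[\operatorname{cov}(k_h,k_{h'})+2(n'-2)\operatorname{cov}(f_h,f_{h'})\big].\tag{A.6}$$

Since $f_0\in L^2$, the density of $X-X'$ is continuous and attains its maximum $\theta_0$ at the origin. Hence, as $h\to0$,

$$F(h)\sim\beta_d\theta_0h^d,\qquad\theta(h)\to\theta_0,\qquad h^d\operatorname{Var}k_h\to\theta_0\|K\|_2^2 .\tag{A.7}$$

By (A.6) and (A.7), it suffices to show that $\operatorname{Var}f_h\ge ch^{-2d}\,\mathbb E\,p_h^2$ for small $h$.

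Suppose first that $f_0\in L^3$. The Hölder and Young inequalities give $\mathbb E\,p_h^2\le Ch^{2d}$. Also $f_h\to f_0$ in $L^3$, so $\operatorname{Var}f_h\to\operatorname{Var}f_0(X)$. This limit is positive because $f_0$ is not uniform.

Suppose next that $f_0\notin L^3$. Then $K\ge0$ and $K(0)>0$. Admissible kernels are continuous at $0$, so $K\ge c\mathbf 1\{|x|\le\eta\}$ for some $c,\eta>0$. Lemma 2.1 gives $\mathbb Ef_h^2\ge c'h^{-2d}\,\mathbb E\,p_h^2$. The right side tends to infinity by Lebesgue's differentiation theorem and Fatou's lemma. Since $\mathbb Ef_h=\theta(h)$ stays bounded, $\operatorname{Var}f_h\ge\mathbb Ef_h^2/2$ for small $h$. □

If $f_0$ is uniform and $nh^d=O(1)$, then $v_n(h)=O(n^2h^d)$, and the first term of (A.6) suffices. This justifies Remark 2.2.

*Proof of Corollary 2.5.* Theorem 2.3 and Lemma 2.4 give $|T_n(h)-Z_n(h)|\le C\xi\omega_n(n^2h^d)^{-1/100}$, which proves parts 1 and 2.

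For part 3, pass to a subsequence along which $n^2a_n^d$ is bounded. Since $U_n\ge0$, (A.6) and (A.7) give

$$T_n(a_n)\ge-\theta(a_n)V_n(a_n)^{-1/2}\ge-C(n^2a_n^d)^{1/2}.$$

A sequence bounded below by a constant cannot converge in law to $N(0,1)$. □

### A.4 Proof of the uniform consistency of the variance estimator

*Proof of Lemma 3.1.* Fix a box, and let $S^*$ be the supremum of $|S_n(r)|$ over it. Lemma B.1 gives $\|S^*\|_4\le C\sqrt u$. Summing fourth moments over boxes, we get

$$\mathbb E\sup_{n,r}\frac{|S_n(r)|}{\omega_n(1+v_n(r))^{51/100}}\le C .$$

The first bound follows from (1.1) and Lemma 2.1.

Next, $H_n(r,r')$ is non-decreasing in each of $n,r,r'$, and

$$\mathbb EH_n(r,r')=n(n-1)F(r\wedge r')+n(n-1)(n-2)\,\mathbb E[p_rp_{r'}].\tag{A.8}$$

If $(n,r)$ and $(n,r')$ lie in the box, Lemma 2.2(1) and (A.5) give $\operatorname{Var}H_n(r,r')\le Cu^{5/3}$. Use the $q$-grid in all three variables, with $q=\lfloor j/12\rfloor$. By (1.3) and the Cauchy–Schwarz inequality, one grid step changes (A.8) by at most $Cu2^{-q/2}$. There are $(2^q+1)^3$ grid points, so monotonicity gives

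$$\mathbb E\sup|H_n-\mathbb EH_n|\le C\big(2^{3q/2}u^{5/6}+2^{-q/2}u\big)\le Cu^{23/24}.\tag{A.9}$$

Let $\mathcal C_n(r,r')=\operatorname{cov}(S_n(r),S_n(r'))$. By (1.2) and (A.8),

$$\mathcal C_n(r,r')=\mathbb EH_n(r,r')-m_nF(r\wedge r')-(2n-3)m_nF(r)F(r').$$

Its empirical counterpart is

$$\widehat{\mathcal C}_n(r,r')=H_n(r,r')-N_n(r\wedge r')-\frac{2n-3}{m_n}N_n(r)N_n(r').$$

For $n>2^{l-1}$ in the box, we have $nF(r)\le Cu^{1/3}$ by Lemma 2.1, and $n^{-1}\le Cu^{-1/3}$ because $j\le3l+1$. Since $(2n-3)/m_n\le4/n$,

$$|\widehat{\mathcal C}_n-\mathcal C_n|\le|H_n-\mathbb EH_n|+Cu^{1/3}S^*+Cu^{-1/3}(S^*)^2 .$$

So (A.9) also holds for $\widehat{\mathcal C}_n-\mathcal C_n$. As $23/24<24/25$, summation over boxes gives

$$\mathbb E\sup_{n,r,r'}\frac{|H_n-\mathbb EH_n|(r,r')+|\widehat{\mathcal C}_n-\mathcal C_n|(r,r')}{\omega_n^2(1+v_n(r\vee r'))^{24/25}}\le C .$$

This contains the third bound. The second follows from Lemma 2.1 and the identity

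$$\widehat V_n(K,h)-V_n(K,h)=\frac1{m_n^2h^{2d}}\iint(\widehat{\mathcal C}_n-\mathcal C_n)(hr,hr')\,\mu(dr)\,\mu(dr').\qquad\square$$

### A.5 Proof of the limits for the largest studentized error

We use the Slepian, Sudakov–Fernique and Borell–TIS inequalities for Gaussian processes; see Adler and Taylor (2007, Chapter 2).

*Proof of Proposition 3.3, parts 1 and 2.* By Proposition 3.2, we may replace $\widehat T_n$ by $Z_n$.

For the upper bounds, apply Lemma B.2 with the constant $c$ of Lemma 2.4. Taking $x=(\sqrt2+\varepsilon)\sqrt{\log l}$ gives the bound in probability. Taking $x=(2+\varepsilon)\sqrt{\log l}$ and applying the Borel–Cantelli lemma gives the almost sure bound.

For the lower bounds, fix a large integer $J$. For each $n$, keep the bandwidths for which $h^d$ is an integer power of $J$ lying in $[a_n^d,\ b_n^d\wedge(Jn)^{-1}]$. Their number is of order $\log n$. Consider two distinct such pairs $(n,h)$ and $(n',h')$, with $n'=n$ or $n'\ge Jn$. By (A.6), (A.7) and $f_0\in L^3$,

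$$|\operatorname{cov}(Z_n(h),Z_{n'}(h'))|\le(m_n/m_{n'})^{1/2}\,|\operatorname{corr}(k_h,k_{h'})|+C(nh^d\,n'h'^d)^{1/2}.$$

Moreover, $|\mathbb E\,k_hk_{h'}|\le\theta_0\|K\|_1\|K\|_\infty(h\vee h')^{-d}$. The covariance is therefore at most $\eta=CJ^{-1/2}$ for large $n$, with $C$ independent of $J$.

By Slepian's inequality, the maximum of $\nu\to\infty$ standard normal variables with correlations at most $\eta$ is at least $(\sqrt{1-\eta}-o_P(1))\sqrt{2\log\nu}$. For part 1, use one sample size, so that $\nu\asymp\log n$. For part 2, use the sizes $n=J^i$ with $I\le i\le2I$, so that $\nu\asymp I^2$ and $\log\log n\sim\log I$. Events whose probabilities tend to one occur infinitely often almost surely. Letting $J\to\infty$ proves both lower bounds. □

*Proof of Proposition 3.3, part 3.* Let $W$ be a standard Brownian motion. The theorem of Darling and Erdős (1956), in its Brownian form, states that as $\ell\to\infty$,

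$$P\Big(A(\ell)\sup_{1\le t\le e^\ell}\frac{|W(t)|}{\sqrt t}-B(\ell)\le x\Big)\to\exp(-2e^{-x}).\tag{A.10}$$

Let $\mathbb G$ be an independent centered Gaussian process with $\operatorname{cov}(\mathbb Gg,\mathbb Gg')=\operatorname{cov}(g(X),g'(X))$. Write $t=m_nF(h)\asymp n^2h^d$. For fixed $n$, (1.2) shows that, as a process in $h$,

$$\Gamma_n(h)\overset{d}=W(t)-F(h)W(m_n)+\sqrt{2m_n(n-2)}\;\mathbb Gp_h .$$

We work with this representation. Since $p_h=\beta_dh^df_h$, on $[a_n,b_n]$ we have

$$|\Gamma_n(h)-W(t)|\le C\zeta_n\frac t{\sqrt n},\qquad\zeta_n=\frac{|W(m_n)|}{\sqrt{m_n}}+\sup_{a_n\le h\le b_n}|\mathbb Gf_h| .$$

By (1.2) and Lemma 2.4,

$$\operatorname{Var}\Gamma_n(h)=t\,(1+O(t/n)),\qquad\operatorname{Var}\Gamma_n(h)\ge c\,(t+t^2/n).$$

We claim that $\zeta_n=o_P(\sqrt{\log\log n})$. We have $\mathbb E(\mathbb Gp_r-\mathbb Gp_{r'})^2\le|\mathbb E\,p_r^2-\mathbb E\,p_{r'}^2|$ and $\mathbb E\,p_r^2\le Cr^{2d}$. Sudakov–Fernique comparison with Brownian motion then gives

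$$\mathbb E\sup_{\eta\le h\le2\eta}|\mathbb G(f_h-f_0)|\le C\qquad\text{for every }\eta>0 .$$

Also $\varepsilon_n^2:=\sup_{h\le b_n}\mathbb E(f_h-f_0)^2\to0$. The range $[a_n,b_n]$ meets $O(\log n)$ dyadic intervals. The Borell–TIS inequality and a union bound give $\zeta_n=O_P(1+\varepsilon_n\sqrt{\log\log n})$, proving the claim.

Let $t_a,t_b$ be the values of $t$ at $a_n,b_n$, and consider the middle range

$$t_a\log n\le t\le(t_b\wedge n)/\log n .$$

On this range, Proposition 3.2 and the bounds above give, uniformly,

$$\widehat T_n(h)=W(t)/\sqrt t+O_P\big((\log n)^{-1/100}\big).$$

Its logarithmic length is $\ell_n+O(\log\log n)\sim\ell_n$. By Brownian scaling and (A.10), the supremum over it has the asserted limit. In particular, that supremum is $(1+o_P(1))A(\ell_n)$.

The other values of $t$ lie in $[n,\infty)$ or in two intervals of logarithmic length $\log\log n$. On the two intervals, $\sup|W(t)|/\sqrt t=O_P(\sqrt{\log\log\log n})$ by (A.10). On $[n,\infty)$, scaling gives $\sup\sqrt n\,|W(t)|/t=O_P(1)$. The remainder $\Gamma_n-W$ contributes at most $C\zeta_n$ to $|Z_n|$. Hence the supremum of $|\widehat T_n|$ outside the middle range is $o_P(A(\ell_n))$ and does not affect the limit. □

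### A.6 Proof of the validity and rate of the lower confidence bound

*Proof of Proposition 3.5.* Take $n_0=3$, so that $\omega_n\le\log n$, and put

$$\bar\rho_n(h)^2=\frac{v_n(h)+(\log n)^{200}}{m_n^2h^{2d}} .$$

The event $\{\xi\le\sqrt{\log n_1}\}$ has probability tending to one, uniformly in $f_0$. On it, Theorem 2.3 and Lemma 3.1 give, for all $n\ge n_1$ and $h>0$,

$$|U_n(h)-\theta(h)-G_n(h)|\le\frac{C\bar\rho_n}{\sqrt{\log n}},\qquad|\widehat V_n-V_n|+\frac{|H_n-\mathbb EH_n|(h,h)}{m_n^2h^{2d}}\le\frac{C\bar\rho_n^2}{\log n},$$

where $C$ depends only on $d$ and $K$. By (A.8), $\frac29v_n(h)\le\mathbb EH_n(h,h)\le v_n(h)$. So for large $n_1$,

$$V_n+\bar\rho_n^2/9\le\widehat\tau_n^2\le C\bar\rho_n^2 .$$

Apply Lemma B.2 with $c=1/9$ and $x=\frac52\sqrt{\log l}$, and sum over $l\ge\log_2n_1$. With probability tending to one uniformly in $f_0$, we get

$$|U_n(h)-\theta(h)|\le3\sqrt{\log\log n}\;\widehat\tau_n(h)\qquad\text{for all }n\ge n_1\text{ and }h>0 .$$

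Plancherel's theorem gives $\theta(h)\le\theta_0$, which is trivially true if $\theta_0=\infty$. This proves part 1.

For $f_0\in H_2^s$, Plancherel's theorem also gives $\theta_0-\theta(h)\le Ch^{2s}$. Hence almost surely, for all large $n$,

$$0\le\theta_0-\underline\theta_n\le C\inf_{h>0}\big\{h^{2s}+\sqrt{\log\log n}\;\bar\rho_n(h)\big\}.$$

Let $s'=s\wedge(d/6)$ and $1/q=1/2-s'/d$, and let $q'$ be the conjugate exponent. Then $2<q\le3$, and $f_0\in L^q$ by Sobolev embedding. The Hölder and Young inequalities give

$$\mathbb E\,p_h^2\le\|f_0\|_q\|p_h\|_{2q'}^2\le\|f_0\|_q^3(\beta_dh^d)^{3/q'}=Ch^{3d/2+3s'}.$$

Since $F(h)\le\beta_d\theta_0h^d$, it follows that $v_n(h)\le Cn^2h^d(1+nh^{d/2+3s'})$.

If $s<d/4$, choose $h^{4s+d}=n^{-2}\log\log n$. Then $nh^{d/2+3s'}\to0$ because $3s'>2s$, and $n^2h^d$ grows like a power of $n$. Thus $\sqrt{\log\log n}\,\bar\rho_n(h)\le Ch^{2s}$. If $s\ge d/4$, choose $h^d=1/n$. Then $h^{2s}\le n^{-1/2}$ and $\bar\rho_n(h)\le Cn^{-1/2}$. □

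## B A chaining argument

**Lemma B.1.** *Fix a box $(l,j)$ and an integer $0\le q\le j/24$. Let $\Omega$ be the supremum, over the cells of the $q$-grid and their points, of the absolute difference between $S$ at the point and $S$ at the lower-left corner of the cell. Then*

$$\|\Omega\|_4\le C\sqrt u\;2^{-q/4},$$

*where $C$ depends only on $d$. The same holds for $\Gamma$. In particular, the suprema of $|S|$ and $|\Gamma|$ over the box have $L^4$ norm at most $C\sqrt u$.*

*Proof.* Use the coordinates $(x,y)$ of the point $(2^lx,r(y))$. A rectangle of generation $(a,b)$, with $a\le l$, is a product of half-open dyadic intervals of lengths $2^{-a}$ and $2^{-b}$.

The increment of $S$ over such a rectangle is a sum of the form in Lemma 2.2. Its kernel is $\mathbf 1\{r'<|x_1-x_2|\le r\}$ for two radii $r'\le r$, and $\mathcal E$ consists of the pairs whose larger index lies in a given set of $2^{l-a}$ integers. By (1.3) and Lemma 2.1, $w\le2^{-a-b}u$ and $\lambda\le Cu^{1/3}$.

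Let $\Omega_{ab}$ be the largest absolute increment in generation $(a,b)$. Summing fourth moments over the $2^{a+b}$ rectangles gives

$$\|\Omega_{ab}\|_4\le C\sqrt u\,\big(2^{-(a+b)/4}+u^{-1/12}\big).\tag{B.1}$$

Call a point *fine* if $x\in2^{-(l\wedge j)}\mathbb Z$ and $y\in2^{-j}\mathbb Z$. Let $(x,y)$ be a fine point in a cell with corner $(x_0,y_0)$. By binary expansion, the set

$$\big((0,x]\times(0,y]\big)\setminus\big((0,x_0]\times(0,y_0]\big)$$

is a disjoint union of rectangles with $a\le l\wedge j$, $b\le j$ and $a\vee b\ge q$, at most three from each generation. By (B.1), the supremum over fine points has $L^4$ norm at most

$$C\sqrt u\,\big(2^{-q/4}+(j+1)^2u^{-1/12}\big)\le C\sqrt u\;2^{-q/4}.$$

Every point of a cell lies between two fine points of that cell at which $\mathbb EN_n(r)$ differs by at most $2$. Indeed, one fine step in $y$ changes this mean by at most $2^{-j}u=1$. A step in $x$ is needed only if $j<l$, and changes it by at most $2^{2l-j}F(r(1))\le1$. Since $N_n(r)$ is non-decreasing in both arguments, passing to all points adds at most $2$. This proves the bound for $S$.

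The increments of $\Gamma$ over the same rectangles are Gaussian with variance at most $Cw$. So (B.1) holds for $\Gamma$ without the term $u^{-1/12}$. Sum over all $a\le l$ and $b\ge0$ with $a\vee b\ge q$, and use continuity in $y$. The last assertion is the case $q=0$. □

**Lemma B.2.** *Let $K$ be admissible and $c>0$. There is $C'=C'(d,K,c)$ such that, for every density, every $l\ge2$, and every $x>0$,*

$$P\Big(\max_{2^{l-1}<n\le2^l}\ \sup_{h>0}\frac{|G_n(h)|}{\sqrt{V_n(h)\vee c\rho_n(h)^2}}>C'+x\Big)\le(3l+2)\,e^{-x^2/2}.$$

*Proof.* Consider the pairs $(n,h)$ attached to one box $(l,j)$. For fixed $r$, Lemma 2.1 places all the points $(n,hr)$ in a box $(l,j')$ with $2^{j'}\le C(1\vee r)^{2d}u$. Lemma B.1 gives

$$\mathbb E\sup|\Gamma_n(hr)|\le C(1\vee r)^d\sqrt u .$$

Integrating against $|\mu|$ and using (S), we get $\mathbb E\sup|G_n(h)|/\rho_n(h)\le C\|K\|_*$.

On these pairs, the normalized Gaussian field thus has variance at most $1$ and expected absolute supremum at most $C'$. By the Borell–TIS inequality, its supremum exceeds $C'+x$ with probability at most $e^{-x^2/2}$. A union bound over the $3l+2$ values of $j$ completes the proof. □
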